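# A sharp trade-off between joint selection and oracle accuracy in Gaussian multi-response multilevel models

Claude

*Autonomous unpublished manuscript*

## Abstract

Si et al. (2017) select fixed and random effects jointly across the $S$ responses of a multilevel model and prove a pointwise oracle property. We determine how far that property can be made uniform. A procedure must select an absent effect with probability at most $e^{-L}$. Given selection, it must estimate the effect on each response with mean squared error at most $v$ times the full-model variance, at every parameter value.

For independent Gaussian responses, we find the smallest selectable signal, with its exact constant, as $L\to\infty$ with $\log S+\log\{v/(v-1)\}=o(L)$. For fixed effects, the result covers any full-rank design with known covariances. For random effects, it covers balanced designs with known residual variances and enough units. The optimum is what data splitting would give if only one response had to be split.

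With $P$ candidates and $L=\log P$, uniform oracle accuracy costs no signal to first order exactly when $S/\log P\to\infty$ for fixed effects. For random effects, with at least $L$ units, the condition is $S\to\infty$. In orthogonal designs, the adaptive $\ell_{21}$ estimator has unbounded worst-case risk for any number of responses.

## 1. Introduction

Multilevel studies often record several outcomes that depend on the same few predictors. Motivated by nurse care coordination, Si et al. (2017) proposed two adaptive $\ell_{21}$-penalties that keep or remove each fixed or random effect for all responses together. Their Theorem 3 is an oracle property: the retained effects are estimated as accurately as if the true model were known. Their simulations suggest that extra responses can compensate for a small sample.

Two issues remain. First, the oracle property concerns a fixed parameter, whose nonzero effects eventually lie many standard errors from zero. It does not cover the borderline effects for which joint selection is intended. Second, the standard uniform remedy is expensive. Data splitting selects on a fraction $\gamma$ of the data and estimates on the rest. This multiplies the variance by $v=1/(1-\gamma)$ and the required squared fixed effect by $1/\gamma$. The latter factor diverges as $v\to1$.

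This article shows how much of that cost additional responses can remove. There are two contributions, both for independent Gaussian responses and under the design and growth conditions of Sections 3 and 5.

The first is a lower bound for all selection rules and all estimators, biased or not, together with closed-form procedures that attain it to first order. Splitting discounts the information in all $S$ responses by $\gamma$. The optimal threshold discounts that of one response, although all $S$ estimates remain accurate. This determines how many responses make uniform oracle accuracy free.

The second is a set of lower bounds for existing methods of fixed effect selection. With $P$ candidates, the optimal procedure needs $S\gg\log P$. After the usual chi-square test, every estimator has unbounded risk when $\log P\ll S\ll\log^3P$. In orthogonal designs, refitting after adaptive $\ell_{21}$ selection requires $S\gtrsim\log^7P$.

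Section 2 reviews related work and Section 3 formulates the problem. Sections 4 and 5 give the procedures and the main theorems, Section 6 compares methods, and Section 7 concludes. All proofs are in the Supplementary Material below.

## 2. Literature review

Oracle properties were established by Fan and Li (2001) and Zou (2006), and for mixed models by Bondell et al. (2010). Chen et al. (2026) give a recent moment-based selector for multi-response mixed models. The gain from pooling responses for selection alone is well understood (Lounici et al., 2011; Butucea et al., 2023), and we do not claim the unconstrained thresholds below as new. Leeb and Pötscher (2008) showed that sparse estimators have unbounded worst-case scaled risk. We therefore measure accuracy conditionally on selection.

Conditional inference after randomized selection was developed by Fithian et al. (2014) and Tian and Taylor (2018); see the review by Neufeld et al. (2026). The closest uniform guarantee is that of Kivaranovic and Leeb (2020), who show that carving and Gaussian randomization give intervals no longer than those from splitting. Rasines and Young (2023) compare randomization with splitting, and Bakshi et al. (2026) study randomized selection of winners. The closest setting is that of Heller et al. (2019), who estimate individual coefficients after an aggregate test. Panigrahi et al. (2024) treat multi-task regression. To our knowledge, these works give neither the optimal trade-off for a growing number of responses nor its counterpart for variance components.

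Several of our tools are borrowed. Randomizing according to the distance from a decision boundary comes from differential privacy (McSherry and Talwar, 2007; Asi and Duchi, 2020). Our estimators use the integration-by-parts identity of Stein and of Hudson (1978). The lower bound combines the least favorable submodels of Stein (1956) with the van Trees argument (Gill and Levit, 1995).

## 3. Joint selection under a uniform accuracy requirement

For units $i=1,\dots,N$ and responses $s=1,\dots,S$, let
$$y_{is}=W_i\beta_s+Z_ie_{is}+\varepsilon_{is},\qquad e_{is}\sim N(0,\sigma_s^2\Psi_s),\quad \varepsilon_{is}\sim N(0,\sigma_s^2I).$$
All random terms are independent, as in the likelihood of Si et al. The stacked matrix $W$ has full column rank, and $V_s$ denotes the covariance of response $s$.

Consider one candidate effect. A *procedure* consists of a selection event $\mathcal E$ and an estimate for each response. It may use all the data and external randomization.

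**Problem F (fixed effect $p$).** The $V_s$ are known. Let $\Omega_s=(W^TV_s^{-1}W)^{-1}$, $\omega_s^2=\Omega_{s,pp}$ and $\theta_s=\beta_{ps}/\omega_s$. The standardized generalized least squares estimates satisfy $z\sim N(\theta,I_S)$. The *signal* is $\|\theta\|^2$, and the *risk* is
$$\mathcal R=\sup\max_s\mathbb E\{(\hat\theta_s-\theta_s)^2\mid\mathcal E\},$$
where the supremum is over all parameters. The benchmark $\omega_s^2$ is the oracle variance when the other effects are present. It is the oracle variance for every true model if the design is *orthogonal*, meaning that each $\Omega_s$ is diagonal.

**Problem R (random effect $q$).** The $\sigma_s^2$ are known and the design is *balanced*. This means that $(Z_i^TZ_i)^{-1}=\Sigma$ for all $i$, and that $W_i\beta_s=Z_iB_sx_i$ for unit-level predictors $x_i$. The matrices $B_s$ and $\Psi_s$ are unknown. Put $m=N-\dim x_i$ and $\tau_s=\Psi_{s,qq}/\Sigma_{qq}$.

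Regress coordinate $q$ of $\hat\alpha_{is}=\Sigma Z_i^Ty_{is}$ on $x_i$, and divide the residual sum of squares by $2\sigma_s^2\Sigma_{qq}$. This gives independent statistics
$$T_s\sim(1+\tau_s)\,\mathrm{Gamma}(m/2).$$
The signal is $\sum_s\tau_s$. We estimate the shrinkage factor $\lambda_s=1/(1+\tau_s)$, whose full-model asymptotic variance is $2\lambda_s^2/N$. The risk is
$$\mathcal R=\sup\max_s\frac N2\,\mathbb E\{(\hat\lambda_s/\lambda_s-1)^2\mid\mathcal E\}.$$

A procedure has *level* $e^{-L}$ if $\mathbb P(\mathcal E)\le e^{-L}$ whenever the signal is zero. With $P$ candidates, $L=\log P$ allows at most one false selection on average. A procedure is *$(L,v)$-valid* if it has level $e^{-L}$ and $\mathcal R\le v$. By *uniform oracle accuracy* we mean $\mathcal R\le1+o(1)$.

For $1<v\le\infty$, put $\gamma=1-1/v$ and $\kappa(t)=t-\log(1+t)$. Define
$$F(v)=\max\{x+(S-1)y:\ x,y\ge0,\ \ \gamma x+(S-1)\kappa(y)\le2L\},\tag{1}$$
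$$G(v)=\max\{x+(S-1)y:\ x,y\ge0,\ \ \gamma\kappa(x)+(S-1)\kappa(y)\le2L/N\}.\tag{2}$$
Here $x$ is the signal in one response and $y$ is the average signal in the others. Under data splitting, $\gamma$ would multiply both terms of each constraint.

Let $y_0>0$ solve $(S-1)\kappa(y_0)=2L$, with $y_0=\infty$ if $S=1$. For finite $v$, the Lagrange conditions give
$$F(v)=\frac{2L+(S-1)\log v_0}{1-1/v_0}-(S-1),\qquad v_0=\min(v,1+y_0).\tag{3}$$
In particular, $F(v)=F(\infty)$ whenever $v\ge1+y_0$.

## 4. Selection and estimation by one-response distances

Both procedures select with certainty when an aggregate statistic exceeds a cutoff. Below the cutoff, the selection probability depends on how far a single response would have to move to reach it. Let $1<v<\infty$.

For Problem F, let $\bar F$ be (1) with $L$ replaced by $L+\log(2S)$, and put $c=S-1+\bar F$. Define
$$d(z)=\sqrt{(c-\|z\|^2)_++\|z\|_\infty^2}-\|z\|_\infty,\qquad \psi=\tfrac12(v-1)d^2.$$
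Select with probability $e^{-\psi(z)}$, and estimate $\theta_s$ by $\hat\theta_s=z_s+\partial_s\psi(z)$.

**Proposition 1.** *For all $S\ge1$, $L>0$ and $1<v<\infty$, this procedure is $(L,v)$-valid. Each $\hat\theta_s$ is unbiased given selection.*

For Problem R, put
$$n_0=m/2-1,\qquad j=1+N/(2v),\qquad w=n_0/j,\qquad\bar\gamma=1-1/w.$$
Assume $w>1$, which is equivalent to $\gamma N>N-m+4$. Let $\bar G$ be (2) with $(\gamma,N,L)$ replaced by $(\bar\gamma,m,L+\log(S+1))$, and put $c=m(S+\bar G)/2$. Select with probability
$$\varphi(T)=g\!\left(\frac{(c-\sum_sT_s)_+}{\max_sT_s}\right)^{j},\qquad g(t)=(1+t)^{w-1}\{1-(w-1)t\}_+.$$
Estimate $\lambda_s$ by $\hat\lambda_s=n_0/T_s+\partial_s\log\varphi(T)$.

**Proposition 2.** *If $\gamma N>N-m+4$, this procedure is $(L,v)$-valid. Each $\hat\lambda_s$ is unbiased given selection.*

Both propositions hold in finite samples. Given $z$ or $T$ and the cutoff, each procedure takes $O(S)$ operations.

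## 5. Asymptotic properties

Limits are taken as $L\to\infty$. The design, $S$ and $v$ may depend on $L$, and $\epsilon\in(0,1)$ is fixed. Write $\Theta(v)=F(v)$ in Problem F and $\Theta(v)=G(v)$ in Problem R. Theorems 1 and 2 identify $\Theta(v)$ as the optimal threshold.

**Theorem 1 (lower bound).** *Let $1<v\le\infty$ and $\log(1/\gamma)=o(L)$. In Problem R, also assume $\gamma N\to\infty$. For all large $L$, every $(L,v)$-valid procedure has $\mathbb P(\mathcal E)<1/2$ at some parameter with signal at least $(1-\epsilon)\Theta(v)$.*

The bound remains true when the covariances or residual variances are unknown, since a procedure may ignore their values.

**Theorem 2 (attainment).** *Let $1<v<\infty$ and $\log S=o(L)$. In Problem R, also assume $N-m+1=o(\gamma N)$.*

*(a) The procedures of Section 4 have $\mathbb P(\mathcal E)\to1$ uniformly over signals of at least $(1+\epsilon)\Theta(v)$.*

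*(b) Consider Problem F with a balanced design and unknown $\sigma_s^2$ and $\Psi_s$. If $v$ is bounded and $m/(S+L^2)\to\infty$, a studentized procedure has the same power property, level $e^{-L}$, and $\mathcal R\le v+o(1)$.*

Call uniform oracle accuracy *free* if some sequence of procedures of level $e^{-L}$ has $\mathcal R\le1+o(1)$ and, for every $\epsilon$, has $\mathbb P(\mathcal E)\to1$ uniformly over signals of at least $(1+\epsilon)\Theta(\infty)$.

**Theorem 3 (number of responses).** *Assume $\log S=o(L)$.*

*(a) In Problem F, uniform oracle accuracy is free if and only if $S/L\to\infty$.*

*(b) In Problem R, with $L\le N$ and $N-m=o(N)$, it is free if and only if $S\to\infty$.*

*If $S=O(L)$ in (a), or $S=O(1)$ in (b), uniform oracle accuracy raises the required signal by an unbounded factor.*

## 6. Comparison with existing methods

Table 1 evaluates (3) for a variance inflation of 25%. Splitting is first-order optimal for a single response. With many responses, its fivefold cost can be avoided entirely.

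**Table 1.** First-order signal thresholds in Problem F, divided by $L$, for $v=1.25$.

| $(S-1)/L$ | No accuracy requirement, $F(\infty)$ | Optimal, $F(v)$ | Splitting, $F(\infty)/\gamma$ |
|---|---|---|---|
| 0 | 2.0 | 10.0 | 10.0 |
| 1 | 3.5 | 10.1 | 17.5 |
| 10 | 7.7 | 11.2 | 38.6 |
| 100 | 21.4 | 21.4 | 106.8 |

Now take an orthogonal design with known covariances, and use the unpenalized estimates as adaptive weights. The fixed effect criterion of Si et al. then separates over predictors into
$$\tfrac12\|z-\theta\|^2+\lambda_N\Big(\sum_s\theta_s^2/z_s^2\Big)^{1/2}.\tag{4}$$
Its minimizer is nonzero exactly when $\sum_sz_s^4>\lambda_N^2$.

**Theorem 4.** *In Problem F, calibrate each rule to have false selection probability exactly $e^{-L}$, and let $L\to\infty$. There is an absolute constant $c_0>0$ such that the following hold for large $L$.*

*(a) For any sequence $S$, the minimizer of (4) has $\mathcal R\ge(\frac12-o(1))L$ and $\mathcal R/S^{1/4}\to\infty$.*

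*(b) Selection by (4), followed by the refit $\hat\theta=z$, has $\mathcal R\ge c_0\min\{L,(L^7/S)^{1/4}\}$.*

*(c) If $S/L\to\infty$, selection by $\|z\|^2\ge c$, followed by any estimator, has $\mathcal R\ge c_0(L^3/S)^{1/2}$.*

Thus, when $L\ll S\ll L^3$, no correction after the chi-square test has bounded risk. In the same range, the procedure of Proposition 1 with $v=1+y_0$ has the same first-order threshold and $\mathcal R\le1+o(1)$.

## 7. Conclusions

Additional responses can turn pointwise oracle accuracy into uniform accuracy given selection. Formulas (1) and (2) give the first-order cost, and the lower bound shows that no procedure can reduce it.

The results have limitations. The responses are independent and Gaussian, and the random effect procedure needs balance and known residual variances. Accuracy means mean squared error for each response, which is weaker than joint asymptotic normality. The power statements concern one effect at a time. Correlated responses and unbalanced random effect designs remain open.

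## Supplementary Material

Auxiliary symbols are local to each subsection. For $t\ge0$ and $0\le h\le1$,
$$\frac{t^2}{2(1+t)}\le\kappa(t)\le\frac{t^2}2,\qquad t\le\sqrt{2\kappa(t)}+\kappa(t),\qquad\kappa(ht)\le h\kappa(t).\tag{5}$$
The middle bound follows from $e^s\ge1+s+s^2/2$. By the last bound, multiplying the right side of the constraint in (1) or (2) by a factor above one multiplies the maximum by at most that factor. Also,
$$F(v)\ge\max\{2L/\gamma,\,2\sqrt{(S-1)L}\},\qquad F(\infty)\le2L+2\sqrt{SL}.\tag{6}$$

### S1. Proof of Proposition 1

*Risk.* The set $\{\|z\|^2\ge c\}$ is the union of the half-spaces $\{n^Tz\ge\sqrt c\|n\|\}$ over $\|n\|_\infty=1$. The $\ell_1$ distance to a half-space is attained by moving one coordinate. The shortest one-coordinate move into the set has length $d(z)$. Hence
$$d(z)=\inf_{\|n\|_\infty=1}(\sqrt c\|n\|-n^Tz)_+.$$
Since $|n_s|\le1$, the function $d^2-z_s^2$ is an infimum of concave functions of $z_s$. It is therefore concave in $z_s$.

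Given $\mathcal E$ and the other coordinates, $z_s$ has density $f\propto e^{-Q}$, where $Q=(z_s-\theta_s)^2/2+\psi$. We have $\hat\theta_s-\theta_s=Q'$, and $dQ'\le v\,dz_s$ as measures. Integration by parts gives
$$\int Q'f=0,\qquad\int Q'^2f=\int f\,dQ'\le v.$$

*Level.* Put $A_s=(c-\sum_{r\ne s}z_r^2)_+^{1/2}$, so that $d=\min_s(A_s-|z_s|)_+$. For $h\ge0$,
$$\tfrac12(v-1)t_+^2\ge ht-\frac{h^2}{2(v-1)}.$$
Apply this with $h=\gamma A_s$ and $t=A_s\pm z_s$. Under the null,
$$\mathbb E\big[e^{-(v-1)(A_s-|z_s|)_+^2/2}\mid A_s\big]\le2e^{-\gamma A_s^2/2}.$$
Let $v_0$ be as in (3) for $\bar F$, and put $\eta=1-1/v_0\le\gamma$. Summing over $s$ gives
$$\mathbb P(\mathcal E)\le2S\,\mathbb Ee^{-\eta(c-\chi^2_{S-1})/2}=2Se^{-\eta c/2}v_0^{(S-1)/2}=e^{-L}.\qquad\blacksquare$$

### S2. Proof of Proposition 2

*Convexity.* Fix all coordinates except $T=T_s$. Let $A=c-\sum_{r\ne s}T_r$ and $M=\max_{r\ne s}T_r$, with $M=0$ if $S=1$. We claim that $f(T)=T^w\varphi^{1/j}$ is convex.

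For $T\ge A$, we have $f=T^w$. For $M\le T\le A$,
$$f=wA^{w-1}(T-\bar\gamma A)_+,\tag{7}$$
which is the positive part of the tangent to $T^w$ at $A$.

For $T\le\min(M,A)$, put $b=w-1$, $t=(A-T)/M$ and $r=T/M\in[0,1]$. If $bt\ge1$, then $f=0$. Otherwise,
$$f''=bwT^{w-2}(1+t)^{b-2}\big[(1+t)^2(1-bt)+2wrt(1+t)-r^2(1+bt)\big].$$
The bracket is concave in $r$. It is nonnegative at $r=0$, and at $r=1$ it equals $t(4+3t-bt^2)\ge0$. Hence $f''\ge0$.

The slopes agree at $T=A$ because $g'(0)=0$. At $T=M<A$, the function $f$ is locally the larger of the two adjoining expressions, because $g$ is nonincreasing. Its slope can therefore only jump upward. The same holds where $f$ leaves zero. This proves the claim.

*Risk.* Given $\mathcal E$ and the other coordinates, $T$ has density proportional to $f^je^{-\lambda T}$, where $\lambda=\lambda_s$. Moreover, $\hat\lambda_s=jf'/f$ and $f(0+)=0$. Integration by parts shows that $\hat\lambda_s$ has mean $\lambda$. Since $j>1$ and $df'\ge0$,
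$$\int j^2f'^2f^{j-2}e^{-\lambda T}=\frac{j^2}{j-1}\int f'\,(f^{j-1})'e^{-\lambda T}\le\frac{j\lambda^2}{j-1}\int f^je^{-\lambda T}.$$
The variance is thus at most $\lambda^2/(j-1)=2v\lambda^2/N$.

*Level.* On $\{\sum_rT_r<c\}$, we have $\varphi\le\sum_sg\{(c-\sum_rT_r)/T_s\}^j$. Integrate term $s$ over $T_s$ under the null, using (7). For $A>0$, the result is at most
$$w^jA^{n_0-j}e^{-\bar\gamma A}\frac{\Gamma(j+1)}{\Gamma(n_0+1)}\le\exp\{-\bar\gamma n_0\kappa(A/n_0-1)\}.\tag{8}$$
The inequality holds because $\Gamma(t+1)(e/t)^t$ is increasing.

Let $(x,y)$ attain $\bar G$, and put $\eta=\bar\gamma x/(1+x)$. If $S>1$, the Lagrange conditions give $\eta=y/(1+y)$. For $t>-1$ and $h<1$, we have $\kappa(t)\ge ht-\kappa(-h)$, with equality at $h=t/(1+t)$.

Apply this to (8) with $h=\eta/\bar\gamma$, average over the other coordinates, and use $n_0\le m/2$. Each term is then at most
$$\exp\Big[-\frac m2\{\eta\bar G-\bar\gamma\kappa(-\eta/\bar\gamma)-(S-1)\kappa(-\eta)\}\Big]
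=\exp\Big[-\frac m2\{\bar\gamma\kappa(x)+(S-1)\kappa(y)\}\Big]=\frac{e^{-L}}{S+1}.$$
Chernoff's inequality gives the same bound for $\mathbb P(\sum_rT_r\ge c)$, since $\kappa(-\eta)\le\bar\gamma\kappa(-\eta/\bar\gamma)$ by convexity. Adding the $S+1$ bounds completes the proof. ∎

### S3. An information inequality given selection

Consider an experiment with
$$\frac{d\mathbb P_{\theta,\eta}}{d\mathbb P_{0,0}}=\exp\{\theta X-\Lambda(\theta)+\eta U+\nu\log(1-\eta)\},\qquad0\le\theta<1/b,\quad0\le\eta<1.$$
Under $\mathbb P_{0,0}$, the variables $X$ and $U$ are independent and $U\sim\mathrm{Gamma}(\nu)$, with $U=0$ if $\nu=0$. Either $X\sim N(0,1)$ and $b=0$, or $X\sim\{\mathrm{Gamma}(a)-a\}/\sqrt a$ and $b=a^{-1/2}\le1$. In both cases $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''=(1-b\theta)^{-2}$.

**Lemma 1.** *Suppose $\Lambda''(\theta)\,\mathbb E_{\theta,\eta}\{(\hat\theta-\theta)^2\mid\mathcal E\}\le v$ for all $(\theta,\eta)$. Suppose also that $\mathbb P_{0,0}(\mathcal E)\le e^{-L}$ and $\mathbb P_{\theta^*,\eta^*}(\mathcal E)\ge1/4$, where $\eta^*=y/(1+y)$. Put $B=1/(1-b\theta^*)$ and $K_1=\int_0^{\theta^*}\theta\Lambda''\,d\theta$. Then, for $0<\delta\le1/2$,*
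$$(1-\delta)L\le(1+3\delta)(\gamma+8b^2)K_1+\nu\kappa(y)+3y\sqrt\nu+\frac{12B}\delta+2\log\Big(1+\frac{4\theta^*}\delta\Big)+7.\tag{9}$$

*Proof. Step 1: a least favorable curve.* Put $u=(1+y)(\nu+3\sqrt\nu)$ and
$$K=\eta^*u+\nu\log(1-\eta^*)=\nu\kappa(y)+3y\sqrt\nu.$$
Define
$$M(\theta,\eta)=\log\mathbb E_{0,0}\big[1_{\mathcal E}\,e^{\theta X+\eta(U-u)}\big],\qquad M_*(\theta)=\min_{0\le\eta\le\eta^*}M(\theta,\eta),\qquad H=\Lambda-M_*-K.$$
The function $M$ is smooth, and its Hessian is the covariance matrix of $(X,U)$ given $\mathcal E$. If $\nu>0$, then $M_{\eta\eta}>0$, so the minimizer $\eta(\theta)$ is unique and locally Lipschitz. If $\nu=0$, take $\eta(\theta)=0$. In either case, $M_*'=M_\theta(\theta,\eta(\theta))$ is locally Lipschitz.

Where $\eta(\theta)$ is interior, $M_{\theta\eta}+M_{\eta\eta}\eta'=0$. Almost everywhere else, $\eta'=0$. Hence, almost everywhere,
$$\Lambda''-H''=M_*''=\operatorname{Var}(X+\eta'U\mid\mathcal E).\tag{10}$$
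This is the Fisher information of the curve $\theta\mapsto\mathbb P_{\theta,\eta(\theta)}(\cdot\mid\mathcal E)$.

*Step 2: values of $H$.* We claim that
$$H\ge0,\qquad H(\theta^*)\le2,\qquad H\ge(1-\delta)L-K-1\ \text{ on }[0,\delta/2].\tag{11}$$
The first bound follows by taking $\eta=\eta^*$ and dropping $1_{\mathcal E}$.

For the second, Cantelli's inequality gives $\mathbb P_{\theta^*,\eta^*}(U>u)\le1/10$. On $\{U\le u\}$ we have $\eta(U-u)\ge\eta^*(U-u)$. Therefore $H(\theta^*)\le-\log(1/4-1/10)<2$.

For the third, Hölder's inequality gives $M(\theta,0)\le-(1-\delta)L+\delta\Lambda(\theta/\delta)$, and $\Lambda(1/2)\le1/2$.

If $\theta^*\le\delta/2$, then (11) already implies (9). Assume from now on that $\theta^*>\delta/2$.

*Step 3: a weight function.* Put $\Delta=\delta\theta^*/B$ and
$$k(\theta)=\begin{cases}\theta^2/\delta,&0\le\theta\le\delta/2,\\ \theta-\delta/4,&\delta/2\le\theta\le\theta^*,\\ (\theta^*-\delta/4)(\theta^*+\Delta-\theta)^2/\Delta^2,&\theta^*\le\theta\le\theta^*+\Delta.\end{cases}$$
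The measure $dk'$ has mass one on $[0,\delta/2]$. It has a negative atom of size at most $1+2B/\delta$ at $\theta^*$ and is nonnegative elsewhere. Integrating by parts twice and using (11),
$$\int kH''=\int H\,dk'\ge(1-\delta)L-K-3-4B/\delta.\tag{12}$$
On the last interval, $1-b\theta\ge1/(2B)$, so $\Lambda''\le4B^2$. Also $K_1\ge B\theta^{*2}/2$, because the derivative of $\theta^2/\{2(1-b\theta)\}$ is at most $\theta\Lambda''$. Direct integration now gives
$$\int k\Lambda''\le(1+3\delta)K_1,\qquad\int\frac{k'^2}k\le2+\log\frac{4\theta^*}\delta+\frac{4B}\delta.\tag{13}$$

*Step 4: the accuracy requirement.* Clip $\hat\theta$ to $[0,\theta^*+\Delta]$, which does not increase its loss on that interval. Let $\mu$ be its bias and $\ell$ the score along the conditional curve of Step 1. Then $1+\mu'=\mathbb E\{(\hat\theta-\theta)\ell\mid\mathcal E\}$ almost everywhere.

Put $h=k\Lambda''$, which vanishes at both endpoints. Since $\int(h\mu)'=0$,
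$$\int h=\int h\,\mathbb E\{(\hat\theta-\theta)(\ell+h'/h)\mid\mathcal E\}.$$
The Cauchy–Schwarz inequality, the risk bound and (10) give
$$\frac1v\int h\le\int k(\Lambda''-H'')+\int k(h'/h)^2.$$
For $v=\infty$, this follows from (10) alone. Since $h'/h=k'/k+2b\sqrt{\Lambda''}$,
$$\int kH''\le(\gamma+8b^2)\int k\Lambda''+2\int k'^2/k.$$
Combining this with (12) and (13) proves (9). ∎

### S4. Proof of Theorem 1

Suppose that, along a subsequence, an $(L,v)$-valid procedure has $\mathbb P(\mathcal E)\ge1/2$ at every signal of at least $(1-\epsilon)\Theta(v)$. Put $t=1-\epsilon/2$. When $S=1$, take $y=0$ below.

*Problem F.* Restrict to $\beta_s=\theta_s\Omega_{s,\cdot p}/\omega_s$, where $\Omega_{s,\cdot p}$ is column $p$. The likelihood ratio against zero is $\exp(\theta^Tz-\|\theta\|^2/2)$.

Give $\theta_2,\dots,\theta_S$ independent $N(0,\eta/(1-\eta))$ priors. This produces the experiment of S3 with
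$$X=z_1,\qquad U=\tfrac12\sum_{s\ge2}z_s^2,\qquad\nu=(S-1)/2,\qquad b=0.$$
The risk bound survives mixing, because it states that $\mathbb E[1_{\mathcal E}\{(\hat\theta_1-\theta_1)^2-v\}]\le0$.

There is a feasible pair $(x,y)$ in (1) with value $(1-o(1))F(v)$ and $y\le\sqrt L$. Indeed, the maximizer has $y\le v-1$. If it has $y>\sqrt L$, then $\gamma\to1$ and $\kappa(y)/y\to1$. In that case $F(v)\sim2L$, and the pair $(2L,0)$ serves. By (5), the chosen pair satisfies
$$(S-1)y^2\le4L(1+\sqrt L)=o(L^2).$$

Take $\theta^{*2}=tx$ and prior variance $ty$. The signal then has prior mean $(t-o(1))F(v)$ and prior variance $o(L^2)$. Since $F(v)\ge2L$, it exceeds $(1-\epsilon)F(v)$ with probability tending to one. Thus $\mathbb P_{\theta^*,\eta^*}(\mathcal E)\ge1/4$ for large $L$.

Apply Lemma 1 with $ty$ in place of $y$ and $\delta=L^{-1/2}$. Here $B=1$, $\gamma K_1+\nu\kappa(ty)\le tL$ and $\theta^{*2}\le2L/\gamma$. Inequality (9) becomes $L\le tL+o(L)$, a contradiction.

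*Problem R.* Restrict to $B_s=0$ and $\Psi_s=\tau_s\Sigma_{\cdot q}\Sigma_{\cdot q}^T/\Sigma_{qq}$. The vectors $\hat\alpha_{is}-\Sigma_{\cdot q}\hat\alpha_{is,q}/\Sigma_{qq}$ and the within-unit residuals are independent of the $\hat\alpha_{is,q}$, and their law does not depend on $\tau$. The sufficient statistics are therefore
$$T_s^\circ=\frac{\sum_i\hat\alpha_{is,q}^2}{2\sigma_s^2\Sigma_{qq}}\sim(1+\tau_s)\,\mathrm{Gamma}(a),\qquad a=N/2.$$
With $b=a^{-1/2}$, set $\lambda_1=1-b\theta$ and $\lambda_s=1-\eta$ for $s\ge2$. This is the experiment of S3 with
$$X=(T_1^\circ-a)/\sqrt a,\qquad U=\sum_{s\ge2}T_s^\circ,\qquad\nu=(S-1)a.$$
The estimator $\hat\theta=(1-\hat\lambda_1)/b$ satisfies the risk condition of Lemma 1.

Let $(x,y)$ be $t$ times the maximizer in (2), and take $\tau=(x,y,\dots,y)$ as the alternative. Then $K_1=a\kappa(x)$, $B=1+x$ and $\gamma K_1+\nu\kappa(y)\le tL$. By (5) and $\gamma N\to\infty$,
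$$B\le2+\frac{2L}{\gamma a}=o(L),\qquad y\sqrt\nu\le\sqrt{2L}+\frac L{\sqrt a}=o(L),\qquad b^2=o(\gamma).$$
Also $\theta^{*2}\le2K_1\le2L/\gamma$. With $\delta=\sqrt{B/L}$, inequality (9) again gives $L\le tL+o(L)$. ∎

### S5. Proof of Theorem 2

*(a)* The assumptions give $\bar F\le(1+o(1))F(v)$. In Problem R, they give $\bar\gamma/\gamma\to1$ and $m/N\to1$, so $\bar G\le(1+o(1))G(v)$. Selection is certain when the aggregate statistic reaches $c$.

The statistic $\|z\|^2$ has mean $S+\|\theta\|^2$ and variance $2S+4\|\theta\|^2$. By (6), this variance is $o(\|\theta\|^4)$ uniformly over the stated signals.

With $\rho=\sum_s\tau_s$, the statistic $2\sum_sT_s/m$ has mean $S+\rho$ and variance at most $4(S+\rho^2)/m$. This is $o(\rho^2)$, because $m\to\infty$ and $G(v)\ge2\sqrt{SL/N}$. Chebyshev's inequality proves both claims.

*(b)* In a balanced design, the generalized least squares estimate is the ordinary regression of $\hat\alpha_{is}$ on $x_i$. Its usual standard error $\hat\omega_s$ is independent of $z$. The ratio $\varrho_s=\omega_s/\hat\omega_s$ satisfies $\varrho_s^{-2}\sim\chi_m^2/m$.

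Apply the fixed effect procedure to $\hat z_s=\varrho_sz_s$, and multiply its estimates by $\hat\omega_s$. The null law of $\hat z$ is known, so we can choose $c$ to make the false selection probability exactly $e^{-L}$.

Standard chi-square tail bounds give $h=1+O(\sqrt{L/m})$ such that all $\varrho_s$ lie in $[1/h,h]$ with probability at least $1-e^{-L}/2$. Let $c^\circ$ be the cutoff of Proposition 1 for level $e^{-L}/2$. The function $d=d_c$ is nonincreasing in each $|z_s|$, and $d_{h^2c^\circ}(hz)=h\,d_{c^\circ}(z)$. Consequently $c\le h^2c^\circ$. On the same event, $\|\hat z\|^2\ge\|z\|^2/h^2$. Since $(h-1)S=o(\sqrt{SL})$, the power argument in (a) applies.

Monotonicity also gives $\mathbb P(\mathcal E)\ge e^{-L}$ at every parameter. Hence, for any $Y\ge0$,
$$\mathbb E(Y\mid\mathcal E)\le e\,(\mathbb EY^L)^{1/L},\qquad\mathbb P(\psi(\hat z)>r\mid\mathcal E)\le e^{L-r}.$$
Together with chi-square moment bounds, these yield
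$$\mathbb E(\varrho_s^2\mid\mathcal E)=1+o(1),\qquad\mathbb E\{(\varrho_s-\varrho_s^{-1})^4\mid\mathcal E\}=O(L^2/m^2),\qquad\mathbb E(\psi^2\mid\mathcal E)=O(L^2).$$

Apply S1 conditionally on $\varrho$. It shows that $z_s+\varrho_s\partial_s\psi(\hat z)$ has conditional risk at most $1+(v-1)\mathbb E(\varrho_s^2\mid\mathcal E)=v+o(1)$. Our estimate of $\theta_s$ is $z_s+\varrho_s^{-1}\partial_s\psi(\hat z)$. Since $(\partial_s\psi)^2\le2(v-1)\psi$, the Cauchy–Schwarz inequality bounds the conditional mean squared difference by $O(L^2/m)=o(1)$. ∎

### S6. Proof of Theorem 3

*(a)* If $S/L\to\infty$, then $y_0\to0$. Apply Theorem 2 with $v=1+y_0$, for which $F(v)=F(\infty)$.

Otherwise, $S=O(L)$ along a subsequence, where $F(\infty)=O(L)$ by (6). A procedure of level $e^{-L}$ with $\mathcal R\le1+o(1)$ is eventually $(L,v)$-valid for each fixed $v>1$. By Theorem 1 and (6), its power is below $1/2$ at some signal of at least $L/\gamma$. Here $\gamma$ can be arbitrarily small.

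*(b)* Put $r=L/N\le1$. By (5),
$$2\sqrt{Sr}\le G(\infty)\le4\sqrt{Sr},\qquad2\sqrt{r/\gamma}\le G(v)\le G(\infty)+4\sqrt r/\gamma.$$
If $S\to\infty$, let $\gamma\to0$ so slowly that $\gamma\sqrt S\to\infty$ and $N-m+1=o(\gamma N)$. Then $G(v)\sim G(\infty)$, and Theorem 2 applies. If $S$ is bounded along a subsequence, apply Theorem 1 with an arbitrarily small fixed $\gamma$, as in (a). ∎

### S7. Proof of Theorem 4

*(a)* When the minimizer of (4) is nonzero, stationarity gives
$$\hat\theta_s=\frac{z_s^3}{z_s^2+\mu},\qquad\sum_s\Big(\frac{\mu z_s^2}{z_s^2+\mu}\Big)^2=\lambda_N^2\tag{14}$$
for some $\mu>0$.

Put $Y=\sum_{s\ge2}z_s^4$ and $D=\lambda_N^2-3(S-1)$. Since the level tends to zero, $D/\sqrt S\to\infty$. This follows from the central limit theorem along subsequences with $S\to\infty$, and is immediate for bounded $S$. When $\theta_2=\dots=\theta_S=0$, we therefore have $(\lambda_N^2-Y)/D\to1$ in probability.

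Under the null, it follows that $e^{-L}\ge(1-o(1))\mathbb P(z_1^4>2D)$. Hence $\sqrt{2D}\ge(2-o(1))L$.

Take $\theta=((2D)^{1/4},0,\dots,0)$. With probability tending to one,
$$z_1^4/4<\lambda_N^2-Y<z_1^4.$$
On this event the effect is selected, and (14) forces $\mu/(z_1^2+\mu)>1/2$. Thus $|\hat\theta_1|<|z_1|/2$, and $\mathcal R\ge(\frac14-o(1))\sqrt{2D}$. Both claims follow.

*(b)* Along $\theta=(t,0,\dots,0)$, the conditional bias of $z_1$ equals $\frac d{dt}\log\mathbb P(\mathcal E)$. By (a), $\log\mathbb P(\mathcal E)$ rises from $-L$ to $o(1)$ on $[0,(2D)^{1/4}]$. The mean value theorem gives $\mathcal R\ge(1-o(1))L^2/\sqrt{2D}$.

Theorem 3.1 of Kuchibhotla and Chakrabortty (2022), applied to fourth powers of independent standard normals, gives an absolute constant $C$ with
$$\mathbb P\Big\{\sum_s(z_s^4-3)>C(\sqrt{Sr}+r^2)\Big\}\le2e^{-r}\qquad(r>0).$$
Hence $D=O(\sqrt{SL}+L^2)$, which proves (b).

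*(c)* Write $c=S+r^2$. Chi-square moderate deviations give $r^2\sim2\sqrt{SL}$. Use the Gaussian mixture experiment of S4, and put
$$x=r/2,\qquad U_0=(c-x^2)/2,\qquad\rho=(\nu-1)/U_0,\qquad J=U+z_1^2/2-c/2.$$
Then $1-\rho\sim3r^2/(4S)\to0$.

Take $\eta\in\{0,(1-\rho)/2\}$ and $\theta_1=(\rho+\eta)x$. Given $\mathcal E=\{J\ge0\}$, the sufficient statistic $(z_1,J)$ has density proportional to
$$e^{-(\rho+\eta)(z_1-x)^2/2}\;e^{-(1-\rho-\eta)J}\;\Big[1_{\{U>0\}}e^{-(\nu-1)\kappa(U/U_0-1)}\Big].$$
The bracket lies in $[0,1]$. Under the normal–exponential product law defined by the first two factors,
$$U-U_0=J-(z_1^2-x^2)/2=O_{\mathbb P}(S/r^2+r)=o_{\mathbb P}(\sqrt S).$$
The bracket therefore tends to one in probability. Each conditional law is thus within $o(1)$ of its product law in total variation.

The two normal factors merge, and the two exponential rates differ by a factor of two. The total variation distance between the conditional laws therefore tends to $1/4$. The two values of $\theta_1$ differ by $\Delta\sim3r^3/(16S)$. Le Cam's two-point bound gives
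$$\mathcal R\ge\tfrac14\Delta^2\big(\tfrac34-o(1)\big)\ge c_0(L^3/S)^{1/2}.\qquad\blacksquare$$
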